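\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PD}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\Fn}[1]{\|#1\|_{\mathrm F}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\clip}{clip}

\title{Generalization Error Bound for Ordinal Embedding in Symmetric Spaces:\\
The Exponential Cost Comes from Higher Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

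\begin{document}
\maketitle

\begin{abstract}
Ordinal embedding places $N$ entities in a metric space using noisy comparisons of their dissimilarities. For hyperbolic space, Suzuki et al.\ (2021) proved a generalization error bound that is independent of the dimension and exponential in the radius $R$, and interpreted the exponential factor as the price of exponential volume growth. Product spaces, positive definite matrices and Siegel spaces are now also used as embedding spaces, and it has not been known which geometries really pay such a price. In this paper, we answer this question for every simply connected symmetric space with curvature in $[-1,0]$, for bounded Lipschitz losses of distance differences. For any product of flat and rank-one spaces, $N\,\mathrm{poly}(R,\ln N)$ comparisons suffice in every dimension. For an irreducible space of rank $r\ge2$, dimension $D$ and minimum curvature $-1$, the sample complexity is $N\min\{N,D/r,e^{\beta R}\}$, up to $\mathrm{poly}(R,\ln N)$ factors and an $O(\sqrt R)$ term in the exponent. The sharp exponent $\beta$ is $1$ or $\sqrt2$ according to the family of the space. Thus the exponential cost is real, and its cause is irreducible higher rank rather than volume. Our main tool is a Johnson--Lindenstrauss lemma for the affine-invariant distance between positive definite matrices.
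\end{abstract}

\section{Introduction}
Ordinal embedding \citep{shepard,kruskal} learns one point for each of $N$ entities from answers to the question of whether $i$ resembles $j$ or $k$ more. Its success depends on the space in which the points are placed. Euclidean ordinal embedding (EOE) is the classical choice. Hyperbolic ordinal embedding (HOE) \citep{suzuki19} is better suited to hierarchies, because trees embed in hyperbolic space almost without distortion \citep{sarkar,nickel}. For data that are partly hierarchical and partly flat, representation learning has moved on to products of such spaces \citep{gu}, positive definite matrices \citep{cruceru} and Siegel spaces \citep{lopez}. These are symmetric spaces of nonpositive curvature, and we call ordinal embedding in such a space \emph{symmetric space ordinal embedding} (SOE).

To choose among these spaces, one needs to know how much data each requires. \citet{jain} proved that the generalization error of EOE from $S$ comparisons is at most of order $\sqrt{N\ln N/S}$ times a polynomial in the radius $R$. \citet{suzuki21} proved the corresponding bound for HOE, with the factor $e^{2R}$. Neither bound depends on the dimension. Suzuki et al.\ explained the difference by the volume of a ball, which is polynomial in one case and exponential in the other, and proposed this trade-off as a guide to selecting a space. Upper bounds for two spaces cannot confirm such an explanation, however. Three questions remain. Is there a dimension-free bound for the other spaces? Is an exponential dependence on $R$ ever necessary? If it is, which geometric property causes it?

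In this paper, we answer all three questions for SOE, with the loss applied to differences of distances. Every symmetric space with curvature in $[-1,0]$ has a dimension-free bound, with sample complexity $Ne^{\sqrt2R}$ up to polynomial factors in $R$ and $\ln N$, and the constant $\sqrt2$ is the best possible. An exponential cost occurs exactly when the space has a high-dimensional irreducible factor of rank at least two. We determine its rate for every such factor. Hyperbolic spaces, which have the largest volume, do not pay it.

The difficulty is that the existing proofs write the hypothesis as a linear function of a Gramian matrix, whereas a distance in higher rank is a norm of several logarithms of eigenvalues. We replace linearization by dimension reduction. In the coordinates $A\mapsto\tanh(\frac14\log A)$, a random projection nearly preserves the distances between low-rank perturbations of the identity, provided that the target dimension is exponential in the radius. A matching lower bound comes from the observation that, in higher rank, the distance detects exponentially small inner products.

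\subsection{Our Contributions}
We derive a dimension-free generalization error bound for all symmetric spaces of nonpositive curvature, valid for any data distribution (Theorem~\ref{thm:upper}). We prove a lower bound with the same exponential rate, valid for any learner and already for uniformly sampled triplets (Theorem~\ref{thm:lower}). In particular, positive definite matrices can require $\Omega(N^2)$ comparisons at radius about $\ln N$, where products of hyperbolic spaces require only $N\,\mathrm{polylog}\,N$. We also show that symmetry cannot be replaced by curvature bounds, however close to those of hyperbolic space (Proposition~\ref{prop:pinched}).

\subsection{Related Work}
The closest work is that of \citet{jain} and \citet{suzuki21}, whose formulation we follow. \citet{suzuki23} treated labeled pairs in arbitrary metric spaces. Their distribution-free bound is of order $RN/\sqrt S$, so it avoids the exponential factor but needs about $N^2$ samples. For triplets, \citet{alon24} determined the sample complexity of $\ell_p$ distances and tree metrics up to logarithmic factors, and \citet{arvanitakis} found the optimal VC dimension for Euclidean distances with a margin. \citet{rawal} separated hyperbolic from Euclidean representations for Lipschitz prediction on a hierarchy. For spaces of higher rank, the only general guarantees we know come from counting the $N^2$ distances or the $ND$ coordinates. We know no earlier dimension-free bound that is nearly linear in $N$, and no lower bound that is exponential in $R$.

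Deriving sample complexity from the lemma of \citet{jl} is an idea of \citet{arriaga}, which \citet{alon24} applied to triplets. \citet{alonklartag} counted Gramian matrices up to additive error. \citet{benjamini} extended dimension reduction to real hyperbolic space. For rank-one spaces we use positive definite kernels, in the spirit of \citet{faraut}. Geodesic kernels on positive definite matrices are in general not positive definite \citep{feragen}, and dimension reduction for these matrices has usually been learned from data \citep{harandi}. Our lower bound encodes bits by orthogonality, as in the orthogonal representations of \citet{lovasz}, and then follows Assouad's method \citep{tsybakov}.

\section{Preliminaries}
\paragraph{Notation}
We write $[N]=\{1,\dots,N\}$, and $\HH$ denotes the quaternions. For matrices, $\|\cdot\|$, $\Fn{\cdot}$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $\succeq$ is the positive semi-definite order. For vectors, $\|\cdot\|$ is the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Throughout, $N\ge3$, $R\ge1$, $0<\varepsilon\le1$, and
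\[
\Lambda:=\frac{2R\ln N}{\varepsilon}\ \ge2 .
\]

\subsection{Ordinal Embedding}
Let $\T$ be the set of triplets $(i,j,k)$ of distinct elements of $[N]$ with $j<k$. A comparison is a triplet together with a label $y\in\{-1,+1\}$. The label $+1$ asserts, possibly in error, that $i$ is farther from $j$ than from $k$. Representations $z=(z_1,\dots,z_N)$ in a metric space $(\M,d)$ predict the label through
\[
h_z(i,j,k):=d(z_i,z_j)-d(z_i,z_k).
\]

\subsection{Symmetric Space}\label{sub:sym}
We recall standard facts from \citet{helgason}, \citet[Chapter VI]{knapp} and \citet[Chapter II.10]{bridson}. The basic example is the space $\PD_n$ of real positive definite $n\times n$ matrices, with the affine-invariant distance
\[
d_\PD(A,B):=\Fn{\log(A^{-1/2}BA^{-1/2})}.
\]
A curve in $\PD_n$ has speed $\Fn{A^{-1/2}\dot AA^{-1/2}}$, and the geodesics are the curves $s\mapsto A^{1/2}e^{sZ}A^{1/2}$ with $Z$ symmetric.

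The \emph{rank} of a symmetric space is the largest dimension of a flat totally geodesic submanifold. We call an irreducible space of noncompact type \emph{normalized} if its minimum sectional curvature is $-1$. Equivalently, its longest restricted root has length one. Every simply connected symmetric space with curvature in $[-1,0]$ is a Riemannian product
\begin{equation}\label{eq:product}
\M=\R^{D_0}\times w_1\M_1\times\dots\times w_l\M_l ,
\end{equation}
where each $\M_a$ is normalized and its distances are multiplied by $w_a\ge1$.

Apart from finitely many \emph{exceptional} spaces, a normalized space is either a real, complex or quaternionic hyperbolic space (rank one), or a \emph{classical space of higher rank}, associated with a group $G$ in Table~\ref{tab}. The table defines an exponent $\beta$ for the latter. We set $\beta=0$ for the rank-one and exceptional spaces. A few spaces of small dimension occur in two rows, and either choice may be used for them.

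\begin{table}[h]
\centering
\caption{The classical spaces of rank $r\ge2$.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Type & Group $G$ & Longest root & $\beta$\\
\midrule
Linear & $SL_k(\R),\ SL_k(\C),\ SL_k(\HH)$ & $h_a-h_b$ & $\sqrt2$\\
Orthogonal & $SO_0(p,q),\ SO_k(\C)$ & $h_a\pm h_b$ & $\sqrt2$\\
Other & $SU(p,q),\ Sp(p,q),\ Sp_{2k}(\R),\ Sp_{2k}(\C),\ SO^*(2k)$ & $2h_a$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

We use three facts about a normalized classical space of rank $r\ge2$ and dimension $D$. They are read off from the defining representation of $G$, regarded as a real representation on $\R^n$.
\begin{description}
\item[(F1)] The space is the totally geodesic subset $\{gg^\top:g\in G\}$ of $\PD_n$, with base point $o=I$. We have $n\le4D/r$, and $\log A$ has matrix rank at most $8r$ for each of its points $A$.
\item[(F2)] The logarithms of the eigenvalues of $A^{-1}B$ are described by a vector $\lambda$. They are $\lambda_1,\dots,\lambda_k$ in the linear type. In the other types they are $\pm\lambda_1,\dots,\pm\lambda_r$ and possibly some zeros. Each listed value is repeated $1$, $2$ or $4$ times according to the field, and
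\begin{equation}\label{eq:dist}
d(A,B)=\|\lambda\|/\beta .
\end{equation}
Indeed, an element $H$ of the standard flat with coordinates $h$ moves $I$ to $e^{2H}$, so $\lambda=2h$. The longest root has length one when the norm of $H$ is $2\|h\|/\beta$. Consequently $\|\log A\|\le\beta\, d(o,A)$, and $d_\PD/d$ is a constant from a fixed finite subset of $[1,4]$.
\item[(F3)] For some $q\ge D/(5r)$, the group $G$ contains a standard copy of one of the following groups, on whose symmetric space \eqref{eq:dist} holds with the same vector $\lambda$ up to zeros. It is $SL_q(\R)$ with $q=k$ in the linear type. It is $SO_0(2,q)$ for $SO_0(p,q)$, $SU(p,q)$ and $Sp(p,q)$ with $2\le p\le q$. In the remaining cases it is $GL_q^+(\R)$ with $q=r$, acting on a dual pair of maximal isotropic subspaces.
\end{description}

\subsection{SOE, HOE and EOE}
Fix a $1$-Lipschitz loss function $\ell:\R\to[0,1]$. Given comparisons $(t_s,y_s)_{s=1}^S$, the expected and empirical risks of a function $g:\T\to\R$ are
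\[
\Risk(g):=\E\,\ell(-y\,g(t)),\qquad
\hat\Risk(g):=\frac1S\sum_{s=1}^S\ell(-y_s\,g(t_s)).
\]
SOE minimizes $\hat\Risk(h_z)$ over representations in a space \eqref{eq:product} of positive dimension. HOE and EOE are the cases of real hyperbolic space and Euclidean space. For lower bounds we use the symmetric ramp loss
\[
\ell_0(x):=\tfrac12\bigl(1+\clip(x)\bigr),\qquad \clip(x):=\max\{-1,\min\{1,x\}\}.
\]

\section{Finite Sample Generalization Bound for SOE}
\subsection{Assumptions on Data Generation}
\begin{assumption}
The $S$ comparisons are drawn independently from a distribution on $\T\times\{-1,+1\}$, and the expected risk refers to the same distribution.
\end{assumption}
The upper bounds need nothing more. In the lower bounds, the triplet will be uniform on $\T$.

\subsection{Restriction on Representation Domain}
All representations are required to lie in the closed ball $\mathcal B_R\subset\M$ of radius $R$ about the base point $o$. Let $\hat z$ and $z^*$ minimize $\hat\Risk(h_z)$ and $\Risk(h_z)$ over $\mathcal B_R^N$. The \emph{excess risk} of $g$ is $\Risk(g)-\Risk(h_{z^*})$. The following quantity turns out to be the number of comparisons needed per entity.

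\begin{definition}
In \eqref{eq:product}, let $\M_a$ have dimension $D_a$ and rank $r_a$, and put $\beta_a:=\beta(\M_a)/w_a$. Define
\[
K:=\min\Bigl\{N,\ \max\Bigl\{1,\ \max_{a\in[l]}\min\bigl\{D_a/r_a,\ e^{\beta_aR}\bigr\}\Bigr\}\Bigr\},
\]
with $K=1$ if $l=0$. Define $K^-$ by the same formula with $e^{\beta_aR-4\sqrt R}$ in place of $e^{\beta_aR}$.
\end{definition}

\subsection{Main Result: Generalization Error}
\begin{theorem}[Upper bound]\label{thm:upper}
Let $\M$ be a simply connected symmetric space with curvature in $[-1,0]$, and let $0<\delta<1$.

(i) For each $\varepsilon\in(0,1]$, with probability at least $1-\delta$,
\[
\Risk(h_{\hat z})-\Risk(h_{z^*})\le\varepsilon+\sqrt{\frac{NK\Lambda^{C}+2\ln(2/\delta)}{S}} .
\]

(ii) If $\M$ is irreducible and normalized, of rank $r\ge2$, then $K=\min\{N,D/r,e^{\beta R}\}$ and, with probability at least $1-\delta$,
\[
\Risk(h_{\hat z})-\Risk(h_{z^*})\le C\,rR^{3/2}\sqrt{\frac{NK\ln N\,\ln^3(2S)}{S}}+C\sqrt{\frac{\ln(2/\delta)}{S}} .
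\]
\end{theorem}

A \emph{learner} is any rule, possibly randomized, that maps the sample to a function $\hat g:\T\to\R$. It need not return an embedding.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\M$ be as in Theorem~\ref{thm:upper} and let $\ell=\ell_0$. For every $S$ and every learner there is a distribution, with the triplet uniform on $\T$, such that
\[
\E\,\Risk(\hat g)-\Risk(h_{z^*})\ge c\min\Bigl\{1,\sqrt{\frac{NK^-}{S}}\Bigr\}.
\]
\end{theorem}

Let $S^*(\varepsilon)$ be the least $S$ for which some learner has expected excess risk at most $\varepsilon$ under every distribution, for the loss $\ell_0$.

\begin{corollary}\label{cor}
For $0<\varepsilon\le c$,
\[
c\,NK^-\varepsilon^{-2}\ \le\ S^*(\varepsilon)\ \le\ NK\Lambda^C .
\]
In particular, fix such an $\varepsilon$ and let $R\to\infty$ with $N=\lceil e^{2R}\rceil$. Along normalized irreducible spaces with a common exponent $\beta$ and $D/r\ge N$,
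\[
\frac1R\ln\frac{S^*(\varepsilon)}{N}\longrightarrow\beta\in\{0,1,\sqrt2\},
\]
and the limit is zero exactly in rank one.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:lower} gives the first inequality. For the second, apply Theorem~\ref{thm:upper}(i) with accuracy and failure probability both $\varepsilon/3$, and note that the excess risk is at most one. In the limit considered, $\Lambda^C=e^{o(R)}$, both $K$ and $K^-$ are $e^{\beta R+o(R)}$, and the exceptional spaces are excluded by $D/r\ge N$.
\end{proof}

\subsection{Comparison between EOE, HOE and Higher-Rank SOE}
Table~\ref{tab2} evaluates $K$ for the main examples. The space $(\PD_n,d_\PD)$ is the product of a line and the space of $SL_n(\R)$ with $w=\sqrt2$, so its exponent is $1$.

\begin{table}[h]
\centering
\caption{Comparisons needed per entity, up to the factors in Corollary~\ref{cor}.}\label{tab2}
\medskip
\begin{tabular}{ll}
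\toprule
Embedding space & Order of $K$\\
\midrule
Euclidean space & $1$\\
Real, complex or quaternionic hyperbolic space & $1$\\
Any product of the above & $1$\\
Positive definite matrices $(\PD_n,d_\PD)$ & $\min\{N,n,e^{R}\}$\\
Normalized Siegel space of $Sp_{2k}(\R)$ & $\min\{N,k,e^{R}\}$\\
Normalized rank-two space of $SO_0(2,q)$ & $\min\{N,q,e^{\sqrt2R}\}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Volume does not determine the generalization error. By Bishop's comparison theorem, real hyperbolic space has the largest balls among all spaces of its dimension with curvature at least $-1$, and it has $K=1$. The space of $SO_0(2,q)$, of dimension $2q$, has smaller balls and an exponentially larger sample complexity. Rank does not determine the error either, since a product of many hyperbolic spaces has high rank and $K=1$. The cost arises from higher rank \emph{within one irreducible factor}.
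\end{remark}

\begin{remark}
The cost does buy representation ability, as \citet{suzuki21} expected. By Lemma~\ref{lem:shatter} below, a ball of radius $\ln N+O(\sqrt{\ln N})$ in $\PD_N$ realizes, with margin one, every labeling of a fixed set of $\Omega(N^2)$ triplets. By Lemma~\ref{lem:entropy}, a product \eqref{eq:product} of flat and rank-one spaces needs radius $N^{\Omega(1)}$ to do so. On the other hand, $\PD_N$ needs $\Omega(N^2)$ comparisons at this logarithmic radius, as many as there are pairs of entities.
\end{remark}

\subsection{Limitation}
Our bounds determine the exponential rate, but not the polynomial factors in $R$ and $\ln N$ or the term $O(\sqrt R)$. The dependence on $S$ is sharp up to logarithms in Theorem~\ref{thm:upper}(ii), whereas the power of $1/\varepsilon$ in part (i) is not. We apply the loss to differences of distances, as in \citet{suzuki19}. The bound of \citet{suzuki21} concerns differences of their hyperbolic cosines, and our results do not contradict it. We do not address the computation of $\hat z$.

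One might hope to derive a dimension-free bound from curvature alone. This is impossible.

\begin{proposition}\label{prop:pinched}
For every $b>1$ there is $c_b>0$ with the following property. For every $N$ there is a complete simply connected manifold with curvature in $[-b,-1/b]$ such that, for $R=2$ and $\ell=\ell_0$, every learner has expected excess risk at least $c_b\min\{1,N/\sqrt S\}$ under some distribution.
\end{proposition}
\begin{proof}
See Supplementary Materials.
\end{proof}

\section{Proof Techniques}
We first explain why the existing techniques do not apply. We then present two ideas for the upper bound and one for the lower bound, and finally outline how they combine.

\subsection{Difficulty in SOE and Our Solution}
In EOE and HOE, a monotone function of the distance is linear in a Gramian or Lorentz Gramian matrix. Formula \eqref{eq:dist} offers no such expression, so we count distance matrices up to a small error instead. For this we need to describe each point by a number of parameters that does not depend on the dimension.

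Projecting the tangent vector $\log A$ meets two obstacles. First, rotating $A$ by a small angle can move it by that angle times $\sqrt{\|A\|\|A^{-1}\|}$. An argument that treats each point separately therefore pays for both ends of the spectrum, and misses the sharp exponent. We use coordinates in which the errors of nearby points cancel. Second, $\log A$ can have arbitrarily many small eigenvalues, which together are not negligible. We show that they affect the squared distance, up to a small error, only through Euclidean terms.

\subsection{Dimension Reduction by the Cayley Transform}
For a symmetric matrix $U$ with $\|U\|<1$, define
\[
\Phi(U):=\bigl((I+U)(I-U)^{-1}\bigr)^2,\qquad\text{so that}\qquad \Phi(\tanh(X/4))=e^X .
\]
Thus $U$ is the Cayley transform of the \emph{square root} of the point it represents. In these coordinates, a congruence close to the identity is nearly an isometry.

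\begin{lemma}\label{lem:deform}
Let $0<\kappa\le1$, and let $T$ be symmetric with $\|T-I\|,\|T^{-1}-I\|\le\theta<\kappa/6$. If $\|U_1\|,\|U_2\|\le1-\kappa$, then $\|TU_1T\|,\|TU_2T\|\le1-\kappa/2$ and
\[
d_\PD\bigl(\Phi(TU_1T),\Phi(TU_2T)\bigr)\le(1-6\theta/\kappa)^{-1}\,d_\PD\bigl(\Phi(U_1),\Phi(U_2)\bigr).
\]
\end{lemma}

On a subspace of small dimension, a random projection acts as such a congruence. This gives a Johnson--Lindenstrauss lemma for $\PD_n$.

\begin{lemma}\label{lem:JL}
Let $X_1,\dots,X_N$ be symmetric $n\times n$ matrices of rank at most $k$ with $\|X_i\|\le\tau$, and let $0<\eta<1$. For every $m\ge Ce^{\tau}(k+\ln N)\eta^{-2}$ there are symmetric $m\times m$ matrices $\tilde X_i$ of rank at most $k$ such that $\Fn{\tilde X_i}\le2\Fn{X_i}$ and, for all $i,j$,
\[
(1-\eta)\,d_\PD(e^{X_i},e^{X_j})\le d_\PD(e^{\tilde X_i},e^{\tilde X_j})\le(1+\eta)\,d_\PD(e^{X_i},e^{X_j}).
\]
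\end{lemma}
\begin{proof}[Proofs]
See Supplementary Materials.
\end{proof}

\subsection{Decomposition of the Squared Distance}
Write the squared distance as a Euclidean term plus a correction:
\[
d_\PD(e^X,e^Y)^2=\Fn{X-Y}^2+E(X,Y).
\]
The correction is almost unaffected by small eigenvalues. The error below is polynomial in the radius, which is what preserves the sharp exponent.

\begin{lemma}\label{lem:trunc}
Let $X,Y$ be symmetric with $\Fn X,\Fn Y\le\rho$. Obtain $X',Y'$ by replacing every eigenvalue of modulus at most $\eta$ by zero. Then $X',Y'$ have rank at most $\rho^2/\eta^2$, and
\[
|E(X,Y)-E(X',Y')|\le8\rho^2\eta .
\]
\end{lemma}
\begin{proof}
See Supplementary Materials.
\end{proof}

\subsection{Amplification of Small Inner Products}
For unit vectors $u,v$, we will compute that
\[
d_\PD\bigl(e^{-tuu^\top},e^{tvv^\top}\bigr)^2=2t^2+2s^2,\qquad \sinh(s/2)=|\langle u,v\rangle|\sinh(t/2).
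\]
The distance therefore distinguishes $\langle u,v\rangle=0$ from an inner product slightly larger than $e^{-t/2}$. A unit vector can have almost $e^t$ coordinates of that size, and each can store one bit.

\begin{definition}
A subset of a metric space \emph{stores $m$ bits with margin $\gamma$} if it contains points $x_0,\dots,x_m$ and $p_\sigma$, $\sigma\in\{-1,+1\}^m$, such that
\[
\sigma_a\bigl(d(p_\sigma,x_a)-d(p_\sigma,x_0)\bigr)\ge\gamma\qquad\text{for all $\sigma$ and all $a\in[m]$.}
\]
\end{definition}

\begin{lemma}\label{lem:shatter}
Consider a normalized classical space of higher rank, with $q$ as in (F3). Let $t\ge1$, and let $m\ge1$ be an integer with $m+3\le q$ and $m+1\le e^{t-3\sqrt t-4}$. Then the ball of radius $t/\beta$ stores $m$ bits with margin $1$.
\end{lemma}
\begin{proof}
See Supplementary Materials.
\end{proof}

\subsection{Proof Sketch of Theorems~\ref{thm:upper} and~\ref{thm:lower}}
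The \emph{$\varepsilon$-entropy} of a set of matrices is the logarithm of the least number of matrices that approximate all its members entrywise within $\varepsilon$. The upper bound follows from the next lemma and a union bound.

\begin{lemma}\label{lem:entropy}
Let $\Ent(\varepsilon)$ be the $\varepsilon$-entropy of the set of matrices $(d(z_i,z_j))_{i,j}$ with $z\in\mathcal B_R^N$. Then $\Ent(\varepsilon)\le NK\Lambda^C$.
\end{lemma}

In higher rank, Lemma~\ref{lem:trunc} reduces the matrix rank to $\Lambda^C$, and Lemma~\ref{lem:JL} reduces the matrix size to $K\Lambda^C$. In rank one, the distances can be read from $O(R)$ ordinary Gramian matrices. In a product, each point is far from the base point in only a few factors, and the other factors behave like Euclidean space. For the lower bound, Lemma~\ref{lem:shatter} hides of order $K^-$ independent bits in each of about $N/3$ entities. The Supplementary Materials give the complete proofs.

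\section{Conclusion}
We have determined the exponential rate at which the sample complexity of ordinal embedding grows with the radius, for every symmetric space of nonpositive curvature. The rate is zero for flat and rank-one spaces and their products. It is $1$ or $\sqrt2$ for the normalized classical spaces of higher rank, until the matrix size or the number of entities stops the growth. The trade-off proposed by \citet{suzuki21}, an exponential statistical cost in return for exponential representation ability, is therefore correct for spaces such as positive definite matrices and Siegel spaces. At a given radius, the dimension and the number of hyperbolic factors can be increased at no more than polynomial cost. In an irreducible space of higher rank, either the radius or the matrix size must be kept small.

\clearpage
\appendix
\section*{\Large Supplementary Materials}

\section{Proofs of Lemmas~\ref{lem:deform} and~\ref{lem:JL}}
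\begin{proof}[Proof of Lemma~\ref{lem:deform}]
We first compute the metric in the coordinates $U$. Let $U$ move with velocity $H$, and put $g=(I+U)(I-U)^{-1}=2(I-U)^{-1}-I$ and $A=g^2$. Then $\dot g=2(I-U)^{-1}H(I-U)^{-1}$, and
\[
A^{-1/2}\dot AA^{-1/2}=g^{-1}\dot g+\dot gg^{-1}=2(W+W^\top),\qquad W:=(I+U)^{-1}H(I-U)^{-1}.
\]
The squared speed is $8\tr(WW^\top)+8\tr(W^2)$, that is,
\begin{equation}\label{eq:metric}
|H|_U^2=8\tr\bigl(P_+^{-1}HP_-^{-1}H\bigr)+8\tr\bigl(P_0^{-1}HP_0^{-1}H\bigr),
\qquad P_\pm:=(I\pm U)^2,\quad P_0:=I-U^2 .
\end{equation}

Suppose that $\|U\|\le1-\kappa$. Then $\|TUT\|\le(1+\theta)^2(1-\kappa)\le1-\kappa+3\theta\le1-\kappa/2$. By cyclicity of the trace, $|THT|_{TUT}^2$ is given by \eqref{eq:metric} with the same $H$ and with $P_\pm,P_0$ replaced by
\begin{align*}
P'_\pm&=T^{-1}(I\pm TUT)^2T^{-1}=Z_\pm^\top Z_\pm,\qquad Z_\pm:=T^{-1}\pm TU,\\
P'_0&=T^{-1}\bigl(I-(TUT)^2\bigr)T^{-1}=T^{-2}-UT^2U .
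\end{align*}
We have $\|Z_\pm-(I\pm U)\|\le2\theta$ and $\|(I\pm U)x\|\ge\kappa\|x\|$. Hence $\|Z_\pm x\|\ge(1-2\theta/\kappa)\|(I\pm U)x\|$ for all $x$, which gives $P'_\pm\succeq(1-4\theta/\kappa)P_\pm$. Likewise, $\|P'_0-P_0\|\le6\theta$ and $P_0\succeq\kappa I$ give $P'_0\succeq(1-6\theta/\kappa)P_0$. Inversion reverses the order, and $\tr(PHQH)$ is increasing in each of $P,Q\succeq0$. Therefore
\begin{equation}\label{eq:speed}
|THT|_{TUT}\le(1-6\theta/\kappa)^{-1}|H|_U .
\end{equation}

The map $\Phi$ sends $\{\|U\|\le1-\kappa\}$ onto a set of the form $\{A:\|A\|,\|A^{-1}\|\le L\}$. This set is geodesically convex. Indeed, along a geodesic $A(s)$, the functions $x^\top A(s)^{\pm1}x$ are nonnegative combinations of exponentials of $s$, and so are convex. Thus \eqref{eq:speed} holds along the whole geodesic from $\Phi(U_1)$ to $\Phi(U_2)$, and integrating it proves the lemma.
\end{proof}

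\begin{proof}[Proof of Lemma~\ref{lem:JL}]
Add $X_0=0$ to the list. Put $U_i=\tanh(X_i/4)$, $\kappa=e^{-\tau/2}$ and $\theta=\eta\kappa/12$. Each $U_i$ has rank at most $k$, and $1-\|U_i\|\ge2/(e^{\tau/2}+1)\ge\kappa$.

Let $\Pi$ be an $m\times n$ matrix with independent $\mathcal N(0,1/m)$ entries. On a fixed subspace of dimension $k'\le m$, all singular values of $\Pi$ are within $(\sqrt{k'}+u)/\sqrt m$ of $1$ with probability at least $1-2e^{-u^2/2}$ \citep[Theorem II.13]{ds}. Let $V_{ij}$ be the sum of the ranges of $U_i$ and $U_j$, which has dimension at most $2k$. By a union bound and the choice of $m$, some $\Pi$ has all singular values within $\theta/2$ of $1$ on every $V_{ij}$. Put $\tilde U_i=\Pi U_i\Pi^\top$.

Fix $i,j$, and regard $U_i,U_j$ as operators on $V_{ij}$. Write $\Pi|_{V_{ij}}=OT$, with $O$ an isometric embedding and $T$ positive definite. Then $\|T^{\pm1}-I\|\le\theta$, and $\tilde U_i=O(TU_iT)O^\top$, and similarly for $j$. The distance $d_\PD$ is unchanged by orthogonal conjugation and by adjoining a common identity block. Write $\Delta=d_\PD(\Phi(U_i),\Phi(U_j))$ and $\tilde\Delta=d_\PD(\Phi(\tilde U_i),\Phi(\tilde U_j))$. Lemma~\ref{lem:deform} gives
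\[
\tilde\Delta\le(1-\eta/2)^{-1}\Delta\le(1+\eta)\Delta .
\]
Applied to $TU_iT$ and $TU_jT$, with $T^{-1}$ and $\kappa/2$ in place of $T$ and $\kappa$, it gives $\Delta\le(1-\eta)^{-1}\tilde\Delta$. Take $\tilde X_i=4\operatorname{artanh}\tilde U_i$, which has rank at most $k$. The bound on $\Fn{\tilde X_i}$ is the case $j=0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:trunc}}
\begin{proof}
The rank bound is immediate. For $s\in[0,1]$, put $B_s=e^{sX/2}e^{-Y}e^{sX/2}$ and $L_s=\log B_s$. Then $L_0=-Y$ and $\Fn{L_s}=d_\PD(e^{sX},e^Y)\le2\rho$. We have $\dot B_s=\frac12(XB_s+B_sX)$. In an orthonormal eigenbasis of $L_s$, with eigenvalues $\mu_a$, the formula for the derivative of the matrix logarithm gives
\[
[\dot L_s]_{ab}=\frac{\mu_a-\mu_b}{e^{\mu_a}-e^{\mu_b}}\cdot\frac{e^{\mu_a}+e^{\mu_b}}2\,[X]_{ab}
=\varphi(\mu_a-\mu_b)[X]_{ab},\qquad \varphi(x):=\frac x2\coth\frac x2,
\]
with $\varphi(0)=1$. Define $J$ by $[J]_{ab}=[X]_{ab}\,(\varphi(\mu_a-\mu_b)-1)/(\mu_a-\mu_b)$, and $[J]_{ab}=0$ if $\mu_a=\mu_b$. Since $0\le\varphi(x)-1\le|x|/2$, we have $\Fn J\le\rho/2$. Also $\dot L_s-X=L_sJ-JL_s$, whose nuclear norm is at most $2\Fn{L_s}\Fn J\le2\rho^2$. Integrating over $s$,
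\begin{equation}\label{eq:nuclear}
\|L_1-(X-Y)\|_*\le2\rho^2 .
\end{equation}

Let $Z$ be symmetric and commute with $X$. Replacing $X$ by $X+xZ$ replaces $B_1$ by $e^{xZ/2}B_1e^{xZ/2}$, so the derivative of $\tr(L_1^2)$ at $x=0$ is $2\tr(L_1Z)$. By \eqref{eq:nuclear},
\[
\Bigl|\frac{d}{dx}E(X+xZ,Y)\Big|_{x=0}\Bigr|=2\bigl|\tr\bigl((L_1-X+Y)Z\bigr)\bigr|\le4\rho^2\|Z\| .
\]
Take $Z=X'-X$, so that $\|Z\|\le\eta$. Every point of the segment from $X$ to $X'$ commutes with $Z$ and has Frobenius norm at most $\rho$, so the estimate applies along the segment. Hence $|E(X,Y)-E(X',Y)|\le4\rho^2\eta$. Since $E$ is symmetric in its arguments, replacing $Y$ by $Y'$ costs at most the same amount.
\end{proof}

\section{Proof of Lemma~\ref{lem:shatter}}
\begin{proof}
Put $\omega_1=(m+1)^{-1/2}$. We construct points $x(u),p(v)$ of the ball, indexed by unit vectors $u,v\in\R^q$, whose distance is a continuous function $F(\omega)$ of $\omega=\langle u,v\rangle\in[0,1)$ satisfying
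\begin{equation}\label{eq:gap}
F(\omega_1)\ge F(0)+2 .
\end{equation}
By (F3), there are three cases.

\emph{The group $GL_q^+(\R)$.} Let $x(u)=e^{-tuu^\top}$ and $p(v)=e^{tvv^\top}$. The matrix
\[
x(u)^{-1}p(v)=\bigl(I+(e^t-1)uu^\top\bigr)\bigl(I+(e^t-1)vv^\top\bigr)
\]
is the identity on the orthogonal complement of $u$ and $v$. On their span it has determinant $e^{2t}$ and trace $2e^t+(e^t-1)^2\omega^2$. Its eigenvalues there are $e^{t\pm s}$, where $\sinh(s/2)=\omega\sinh(t/2)$. Thus $\|\lambda\|^2=2t^2+2s^2$.

\emph{The group $SO_0(2,q)$.} Let $f_1,f_2$ be the standard basis of the first summand of $\R^2\oplus\R^q$. Let $x(u)=e^X$ and $p(v)=e^Y$, where
\[
X=t(f_1u^\top+uf_1^\top),\qquad Y=t(f_2v^\top+vf_2^\top).
\]
By the Cartan decomposition of $SO_0(2,q)$, the upper left $2\times2$ block of $e^{-X/2}e^{Y/2}$ has singular values $\cosh(\lambda_1/2)$ and $\cosh(\lambda_2/2)$, where we take $\lambda_1\ge\lambda_2\ge0$. This block is
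\[
\begin{pmatrix}\cosh(t/2)&-\omega\sinh^2(t/2)\\0&\cosh(t/2)\end{pmatrix}.
\]
Its singular values have product $\cosh^2(t/2)$ and difference $\omega\sinh^2(t/2)$. They are therefore $e^{\pm s/2}\cosh(t/2)$, where $2\sinh(s/2)=\omega\sinh^2(t/2)/\cosh(t/2)$. The function $\ln\cosh x$ is $1$-Lipschitz and lies between $x-\ln2$ and $x$ for $x\ge0$. It follows that $\lambda_1\ge t+s$ and $t-s-2\le\lambda_2\le t-s$. Hence $\lambda_1+\lambda_2\ge2(t-1)$ and $\lambda_1-\lambda_2\ge2s$.

In both of these cases, the points are at distance $t/\beta$ from $o$, we have $F(0)=\sqrt2\,t/\beta$, and, since $t\ge1$,
\[
\|\lambda\|^2\ge2(t-1)^2+2s^2,\qquad e^{s/2}\ge2\sinh(s/2)\ge\omega\,e^{t/2-2}.
\]
At $\omega=\omega_1$ this gives $s\ge t-4-\ln(m+1)\ge3\sqrt t$, so $\|\lambda\|^2\ge2(t-1)^2+18t\ge2(t+2)^2$. As $\beta\le\sqrt2$, \eqref{eq:gap} follows.

\emph{The group $SL_q(\R)$.} Take the points of the first case and scale them to determinant one. This subtracts from $\lambda$ its mean. The distances to $o$ do not increase, and $F^2$ decreases by the constant $4t^2/(q\beta^2)$. By concavity of the square root, $F(\omega_1)-F(0)$ does not decrease. So \eqref{eq:gap} holds here too.

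By continuity, choose $\omega_0\in(0,\omega_1)$ with $F(\omega_0)=\frac12(F(0)+F(\omega_1))$. With $e_1,\dots,e_q$ the standard basis of $\R^q$, let
\[
v_\sigma=\omega_1\sum_{a:\,\sigma_a=+1}e_a+\omega_1e_{m+1}+\nu_\sigma e_{m+2},\qquad
u_0=\frac{\omega_0}{\omega_1}e_{m+1}+\sqrt{1-\frac{\omega_0^2}{\omega_1^2}}\;e_{m+3},
\]
where $\nu_\sigma\ge0$ makes $v_\sigma$ a unit vector. Put $p_\sigma=p(v_\sigma)$, $x_0=x(u_0)$, and $x_a=x(e_a)$ for $a\in[m]$. Then $d(p_\sigma,x_0)=F(\omega_0)$, while $d(p_\sigma,x_a)$ is $F(\omega_1)$ if $\sigma_a=+1$ and $F(0)$ if $\sigma_a=-1$. By \eqref{eq:gap}, the margin is at least one.
\end{proof}

\section{Metric Entropy and Proof of Theorem~\ref{thm:upper}}
We use two counting facts, for $1\le M\le N$, $0<\zeta\le1$ and $\rho\ge1$.
\begin{description}
\item[(C1)] The Gramian matrices of $M$ vectors in the unit ball of a real or complex Hilbert space have $\zeta$-entropy at most $CM\zeta^{-2}\ln N\ln(2/\zeta)$. To see this, project to dimension $C\zeta^{-2}\ln N$ by the Johnson--Lindenstrauss lemma and round to a net \citep[cf.][]{alonklartag}. In the complex case, apply this to the $2M$ real vectors $v_i,\sqrt{-1}\,v_i$. In particular, Euclidean distance matrices of $M$ points of norm at most $4R$ have $\varepsilon$-entropy at most $M\Lambda^C$.
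\item[(C2)] The matrices $(d_\PD(e^{X_i},e^{X_j}))_{i,j\in[M]}$, with $X_i$ of size at most $m$, rank at most $k$ and $\Fn{X_i}\le\rho$, have $\zeta$-entropy at most $CMkm(\rho+\ln(2/\zeta))$. Indeed, pad the $X_i$ with zeros to size $m$. Such matrices have a Frobenius $\zeta'$-net of size $(C\rho/\zeta')^{Ckm}$ for $\zeta'\le1$ \citep[Lemma 3.1]{candes}. Moreover, $X\mapsto e^X$ is $e^\rho$-Lipschitz from the Frobenius ball of radius $\rho$ to $\PD_m$. This is because, in an eigenbasis of $X$, the matrix $e^{-X/2}(\frac{d}{ds}e^X)e^{-X/2}$ has entries $[\dot X]_{ab}\sinh(x)/x$, where $x$ is half the difference of two eigenvalues. Take $\zeta'=e^{-\rho}\zeta/2$.
\end{description}
A bound of the form $MK\Lambda^C$ keeps its form when the accuracy $\varepsilon$ is replaced by $\Lambda^{-C}$. We use this without comment, as well as the inequality $|\sqrt x-\sqrt{x'}|\le\sqrt{|x-x'|}$.

We begin with irreducible spaces. To handle products later, we count over all admissible spaces at once.

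\begin{lemma}\label{lem:irr}
Let $K\ge1$ and $M\le N$. Let $\mathcal D_M$ be the set of distance matrices of $M$ points in a ball of some radius $R'\le R$, in some normalized irreducible space with $\min\{D/r,e^{\beta R'}\}\le K$. Then $\mathcal D_M$ has $\varepsilon$-entropy at most $MK\Lambda^C$.
\end{lemma}

\begin{proof}
It suffices to treat three classes separately.

\emph{Exceptional spaces.} There are finitely many. Since the curvature is at least $-1$, the map $\exp_o$ is $e^R$-Lipschitz on the tangent ball of radius $R$. Rounding tangent vectors gives entropy at most $CM(R+\ln(2/\varepsilon))$.

\emph{Classical spaces of higher rank.} By (F1) and (F2), it suffices to count the matrices $(d_\PD(e^{X_i},e^{X_j}))_{i,j}$, where $\Fn{X_i}\le\rho:=4R$, and either $n\le4K$ or all $\|X_i\|\le\ln K$. Apply Lemma~\ref{lem:trunc} with $\eta=\varepsilon^2/(32\rho^2)$. Up to an error of $\varepsilon^2/4$,
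\[
d_\PD(e^{X_i},e^{X_j})^2\quad\text{equals}\quad d_\PD(e^{X'_i},e^{X'_j})^2+\Fn{X_i-X_j}^2-\Fn{X'_i-X'_j}^2 ,
\]
and the $X'_i$ have rank $k\le\Lambda^C$. It remains to approximate each of the three terms within $\varepsilon^2/4$. For the last two, (C1) gives entropy $M\Lambda^C$. For the first, we may assume that the matrix size is at most $K\Lambda^C$. This already holds if $n\le4K$. Otherwise it follows from Lemma~\ref{lem:JL} with $\tau=\ln K$ and distortion $1\pm\Lambda^{-C}$, since all distances are at most $2\rho$. Now (C2), with radius $2\rho$, gives entropy $MK\Lambda^C$.

\emph{Rank one.} In the projective ball model, a point of real, complex or quaternionic hyperbolic space is a vector $b$ over the corresponding field with $\|b\|<1$. We regard all three fields as subsets of $\HH$. With $\langle b,b'\rangle=\sum_a\bar b_ab'_a$,
\begin{equation}\label{eq:ball}
\cosh\tilde d(b_i,b_j)=\frac{|\psi_{ij}|}{\sqrt{(1-\|b_i\|^2)(1-\|b_j\|^2)}},\qquad \psi_{ij}:=1-\langle b_i,b_j\rangle ,
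\end{equation}
where $\tilde d=d$ in the real case and $\tilde d=d/2$ otherwise. In the ball of radius $R$ we have $1-\|b_i\|^2\ge e^{-2R}$, and so $e^{-2R}\le|\psi_{ij}|\le2$.

For each of the three imaginary units $\iota$, let $\pi_\iota$ be the orthogonal projection of $\HH$ onto $\R+\R\iota\cong\C$. Then $\pi_\iota\langle\cdot,\cdot\rangle$ is a complex Hermitian inner product. For $s>0$, define
\[
[G_{s,\iota}]_{ij}:=\frac{s}{s+\pi_\iota\psi_{ij}}=\frac{s}{1+s}\sum_{\nu\ge0}\Bigl(\frac{\pi_\iota\langle b_i,b_j\rangle}{1+s}\Bigr)^{\nu}.
\]
By the Schur product theorem, $G_{s,\iota}$ is a Gramian matrix, and its diagonal entries are at most one. Let $s$ range over the $O(R)$ powers of two in $[e^{-2R},2]$, and let $\zeta=c\varepsilon^2\le1/100$. By (C1), the configurations can be divided into $\exp(M\Lambda^C)$ classes such that, within a class, every entry of every $G_{s,\iota}$ and every $\ln(1-\|b_i\|^2)$ varies by at most $\zeta$.

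Take two configurations in one class, and mark the second by primes. Fix $i,j$, drop these indices, and choose $s$ with $|\psi|\le s<2|\psi|$. Then $|G_{s,\iota}|\ge1/2$, so $|G'_{s,\iota}|\ge1/4$, and
\[
|\pi_\iota\psi-\pi_\iota\psi'|=\frac{s\,|G_{s,\iota}-G'_{s,\iota}|}{|G_{s,\iota}||G'_{s,\iota}|}\le16\zeta|\psi| .
\]
Combining the three units gives $|\psi-\psi'|\le28\zeta|\psi|$. By \eqref{eq:ball},
\[
\ln\cosh(\tilde d-\tilde d')\le|\ln\cosh\tilde d-\ln\cosh\tilde d'|\le C\zeta .
\]
Hence $|\tilde d-\tilde d'|\le C\sqrt\zeta\le\varepsilon/2$ when $c$ is small enough.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Rounding every entry gives $\Ent(\varepsilon)\le N^2\ln(3R/\varepsilon)$, which settles the case $K=N$. Otherwise every factor in \eqref{eq:product} satisfies $\min\{D_a/r_a,e^{\beta_aR}\}\le K$.

Write $z_i=\exp_o\xi_i$. Let $z_{i,a}$ and $\xi_{i,a}$ be the components in the factor $w_a\M_a$, whose distance we denote by $d_a$. Then
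\[
d(z_i,z_j)^2=\|\xi_i-\xi_j\|^2+\sum_{a=1}^lE_a(i,j),\qquad
E_a(i,j):=d_a(z_{i,a},z_{j,a})^2-\|\xi_{i,a}-\xi_{j,a}\|^2 .
\]
We claim that
\begin{equation}\label{eq:quartic}
0\le E_a(i,j)\le\frac{4}{3w_a^2}\|\xi_{i,a}\|^2\|\xi_{j,a}\|^2 .
\end{equation}
Call the two tangent vectors $\xi,\xi'$, with $\|\xi\|\le\|\xi'\|$, and let $f(s)=\frac12d_a(\exp_o(s\xi),\exp_o\xi')^2$ for $s\in[0,1]$. Then $f(0)=\frac12\|\xi'\|^2$ and $f'(0)=-\langle\xi,\xi'\rangle$. The curvature lies in $[-w_a^{-2},0]$, and the distance in question is at most $2\|\xi'\|$. The Hessian comparison theorem \citep[Chapter 11]{lee} therefore gives $\|\xi\|^2\le f''\le\|\xi\|^2x\coth x$ with $x=2\|\xi'\|/w_a$. Since $x\coth x\le1+x^2/3$, Taylor's formula yields \eqref{eq:quartic}.

Let $\eta=\varepsilon/(3R)$, and call entity $i$ \emph{active} in factor $a$ if $\|\xi_{i,a}\|>\eta w_a$. Let $I_a$ be the set of such entities. Each entity is active in at most $Q:=R^2/\eta^2$ factors, so $\sum_a|I_a|\le NQ$. Also, $w_a\le R/\eta$ whenever $I_a$ is nonempty. By \eqref{eq:quartic}, discarding all terms $E_a(i,j)$ in which $i$ or $j$ is inactive changes $d(z_i,z_j)^2$ by at most $\frac83\eta^2R^2\le\varepsilon^2/2$.

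At most $Q$ terms $E_a(i,j)$ remain for each pair. The remaining expression is thus determined within $\varepsilon^2/2$ by the following data, with all real numbers given to accuracy $\Lambda^{-C}$.
\begin{enumerate}
\item The Euclidean distance matrix of the $\xi_i$. By (C1), it has entropy at most $N\Lambda^C$.
\item The list of the nonempty sets $I_a$, without the names $a$. This is a word of length at most $2NQ$ in $N+1$ symbols, so it has entropy at most $N\Lambda^C$.
\item For each set in the list, the number $w_a$, the Euclidean distance matrix of $(\xi_{i,a})_{i\in I_a}$, and the distance matrix of $(z_{i,a})_{i\in I_a}$ in the normalized space $\M_a$. In that space the points lie in a ball of radius $R/w_a$, so the last matrix belongs to $\mathcal D_{|I_a|}$. By (C1) and Lemma~\ref{lem:irr}, these data have entropy at most $|I_a|K\Lambda^C$.
\end{enumerate}
The total is at most $NK\Lambda^C$.
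\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(i) Every $N\times N$ matrix defines a hypothesis through differences of its entries. Changing the entries by at most $\varepsilon/8$ changes each loss value by at most $\varepsilon/4$. Apply Hoeffding's inequality and a union bound to an $(\varepsilon/8)$-cover. With probability at least $1-\delta$,
\[
\sup_{z\in\mathcal B_R^N}|\hat\Risk(h_z)-\Risk(h_z)|\le\frac\varepsilon2+\sqrt{\frac{\Ent(\varepsilon/8)+\ln(2/\delta)}{2S}} .
\]
The excess risk of $h_{\hat z}$ is at most twice the left side, and Lemma~\ref{lem:entropy} completes the proof.

(ii) We claim that, for all $\zeta\in(0,1]$,
\begin{equation}\label{eq:ent2}
\Ent(\zeta)\le C\,NKr^2R^3\ln N\cdot\zeta^{-2}\ln(2/\zeta).
\end{equation}
If $K=N$ or $\M$ is exceptional, this follows from the rounding bounds above. Otherwise (F1) bounds the matrix rank by $8r$, so no truncation is needed. If $K=D/r$, apply (C2) with $m=n\le4K$. If $K=e^{\beta R}$, first apply Lemma~\ref{lem:JL} with $\tau=\beta R$ and $\eta=\zeta/(16R)$. This changes each distance by at most $\zeta/2$ and gives $m\le CK(r+\ln N)R^2\zeta^{-2}$. Then (C2) proves \eqref{eq:ent2}.

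The class of loss functions takes values in $[0,1]$, and its uniform $\zeta$-entropy is at most $\Ent(\zeta/2)$. By Dudley's bound \citep[Lemma A.5]{bft}, its Rademacher complexity is at most
\[
\frac{C}{\sqrt S}\Bigl(1+\int_{1/\sqrt S}^1\sqrt{\Ent(\zeta/2)}\,d\zeta\Bigr)\le C\,rR^{3/2}\sqrt{\frac{NK\ln N\,\ln^3(2S)}S}.
\]
With probability at least $1-\delta$, the excess risk of an empirical risk minimizer is at most $C$ times the Rademacher complexity plus $C\sqrt{\ln(2/\delta)/S}$ \citep{bm}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\begin{lemma}\label{lem:assouad}
Let $\ell=\ell_0$. Suppose that a compact ball in a metric space stores $m$ bits with margin $\gamma$, where $1\le m\le N/3$ and $0<\gamma\le1$. Then every learner has expected excess risk at least $c\gamma\min\{1,\gamma\sqrt{Nm/S}\}$ under some distribution with uniform triplets.
\end{lemma}

\begin{proof}
Choose disjoint sets $J,I_0,I_1,\dots,I_m\subset[N]$ with $|J|=|I_0|=\lfloor N/3\rfloor$ and $|I_a|=\lfloor N/(3m)\rfloor$ for $a\in[m]$, where $I_0$ consists of the largest indices. For $i\in J$ and $a\in[m]$, call $\{i\}\times I_a\times I_0\subset\T$ the \emph{cell} $(i,a)$. The cells are disjoint and have a common probability $\mu$ under the uniform distribution. Their total probability is at least $(N/6)^3/(N^3/2)=1/108$, and $\mu\le1/(|J|m)\le6/(Nm)$.

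Let $0<\alpha\le1/2$. For $\sigma\in\{-1,+1\}^{J\times[m]}$, let the label have conditional mean $\alpha\sigma_{ia}$ on the cell $(i,a)$, and mean zero outside the cells. Since $\ell_0(-yg)=\frac12(1-y\clip(g))$,
\[
\Risk(g)=\frac12-\frac{\alpha\mu}2\sum_{i,a}\sigma_{ia}\,\bar g_{ia},
\]
where $\bar g_{ia}\in[-1,1]$ is the average of $\clip(g)$ on the cell. Place the entities of $I_a$ at $x_a$ for $a=0,\dots,m$, place each $i\in J$ at the point $p_{\sigma_{i\cdot}}$ indexed by the $i$th row of $\sigma$, and place the rest anywhere in the ball. This embedding has $\sigma_{ia}\bar g_{ia}\ge\gamma$ in every cell. Hence, for every $g$,
\begin{equation}\label{eq:excess}
\Risk(g)-\Risk(h_{z^*})\ge\frac{\alpha\mu}2\sum_{i,a}\bigl(\gamma-\sigma_{ia}\bar g_{ia}\bigr).
\end{equation}

Two sign arrays that differ in one entry give sample distributions with Kullback--Leibler divergence $S\mu\alpha\ln\frac{1+\alpha}{1-\alpha}\le4S\mu\alpha^2$. By Pinsker's inequality, their total variation distance is at most $\alpha\sqrt{2S\mu}$. Take $\alpha=\min\{1/2,\gamma/\sqrt{8S\mu}\}$, so that this distance is at most $\gamma/2$. If $\sigma$ is uniformly random and $g$ is the learner's output, then $\E\,\sigma_{ia}\bar g_{ia}\le\gamma/2$ for every cell. By \eqref{eq:excess}, the expected excess risk averaged over $\sigma$ is at least $\alpha\gamma/432$. Some $\sigma$ attains this average, and $\alpha\ge\min\{1/2,\gamma\sqrt{Nm/(48S)}\}$.
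\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The ball $\mathcal B_R$ contains an isometric copy of $[-1,1]$. This stores one bit with margin one, using $x_0=1$, $x_1=-1$ and $p_{\pm}=\pm1$. Lemma~\ref{lem:assouad} therefore settles the case $K^-=1$.

If $K^->1$, the factor $w_a\M_a$ attaining the maximum in the definition of $K^-$ is classical of higher rank, and $t:=\beta_aR\ge1$. Since $t\le\sqrt2R$, we have $3\sqrt t\le4\sqrt R$. With $q\ge D_a/(5r_a)$ from (F3), put
\[
m:=\max\Bigl\{1,\ \Bigl\lfloor\min\bigl\{N/3,\ q-3,\ e^{t-3\sqrt t-4}-1\bigr\}\Bigr\rfloor\Bigr\}\ \ge cK^- .
\]
If $m>1$, Lemma~\ref{lem:shatter} shows that the ball of radius $R/w_a$ in $\M_a$ stores $m$ bits with margin one. Multiplying the distances by $w_a\ge1$ does not reduce the margin. So in all cases $\mathcal B_R$ stores $m$ bits with margin one, and Lemma~\ref{lem:assouad} applies.
\end{proof}

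\section{Proof of Proposition~\ref{prop:pinched}}
\begin{proof}
Let $m=\lfloor N/3\rfloor$. In real hyperbolic space of dimension $2^m+m+1$, place points $x_0,\dots,x_m$ and $p_\sigma$, $\sigma\in\{-1,+1\}^m$, at distance one from $o$ in mutually orthogonal directions. All segments $[p_\sigma,x_a]$ have the same length $L$. The midpoint of one lies on no other, and up to isometry there are only two ways to choose two distinct segments. Hence there is an absolute constant $\varrho\in(0,L/2)$ such that the balls of radius $\varrho$ about the midpoints are disjoint and each meets only its own segment.

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that is $1$ on $[0,\varrho/2]$ and $0$ on $[\varrho,\infty)$. Assign to each midpoint a height in $[0,\zeta]$, where $\zeta$ is small. On the ball about a midpoint, let $f$ be its height times $\chi$ of the distance to it, and let $f=0$ elsewhere. Multiply the metric tensor by $e^{2f}$. The result is complete and simply connected, and all the points remain within distance $2$ of $o$. The curvature of the plane spanned by $u,v$, orthonormal in the original metric, becomes
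\[
e^{-2f}\bigl(-1-\nabla^2f(u,u)-\nabla^2f(v,v)+(uf)^2+(vf)^2-\|\nabla f\|^2\bigr).
\]
The gradient of $f$ and the operator norm of its Hessian are at most $C\zeta$ in every dimension. So the curvature lies in $[-b,-1/b]$ once $\zeta$ is small in terms of $b$.

Consider a segment whose midpoint has height $\zeta'$. Following the segment shows that the new distance between its ends is at most $L+C_1\zeta'$, for an absolute constant $C_1$. For a lower bound, note that $f\ge0$. A path that comes within $\varrho/4$ of the midpoint travels at least $\varrho/2$ in the region where $f=\zeta'$, so its new length is at least $L+\varrho\zeta'/2$. Any other path crosses the perpendicular bisector at distance at least $\varrho/4$ from the midpoint. By the hyperbolic Pythagorean theorem, its length exceeds $L$ by an absolute constant. For small $\zeta$, the new distance is therefore at least $L+c_1\zeta'$, where $c_1=\varrho/2\le C_1$.

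Give the midpoint of $[p_\sigma,x_a]$ height $c_1\zeta/(2C_1)$ if $a=0$. For $a\in[m]$, give it height $\zeta$ if $\sigma_a=+1$ and height $0$ if $\sigma_a=-1$. Then the ball of radius $2$ stores $m$ bits with margin $\gamma=c_1^2\zeta/(2C_1)$, which depends only on $b$. Lemma~\ref{lem:assouad} completes the proof.
\end{proof}

\end{document}
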